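# How Often Must the Lasso Be Reweighted to Become an Oracle?

Claude

*Autonomous unpublished manuscript*

With a fixed number of predictors, one reweighting turns the lasso into an oracle procedure. We determine how many fits are needed when the predictors far outnumber the observations and the nonzero coefficients may be only a constant multiple of the smallest detectable size. For $k$ relevant variables and restricted isometry constant $\delta$, the answer is $\log k/\{2\log(1/\delta)+O(1)\}$, up to rounding. The lower bound needs no complexity assumption. It allows any convex penalty on the variables already found, any smooth convex loss, and data-driven tuning. Running polynomially many fits in parallel lowers the bound only by half. For independent Gaussian predictors, $T$ fits of the usual kind can identify every model exactly when $k$ is at most of order $(n/\log p)^{1-1/(2T)}$. We also show that ridge weights can fail with two arbitrarily strong variables.

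KEY WORDS: Adaptive lasso; Lower bound; Multistage convex relaxation; Oracle procedure; Restricted isometry; Variable selection.

## 1. INTRODUCTION

A sparse regression method should find the relevant predictors and estimate their effects as accurately as if they had been named beforehand. Following Fan and Li (2001), a method that does both is called an oracle procedure.

Consider the model $y=X\beta^*+\epsilon$, where $X=[x_1,\dots,x_p]$ has $n$ rows and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. Let $\mathcal A$ be the support of $\beta^*$, with $|\mathcal A|\le k$. The *oracle estimator* is least squares on $\mathcal A$. We scale the columns to have length about 1, so a coefficient must be of order $\sigma\sqrt{\log p}$ to stand out from the noise variables.

Zou (2006) asked how the $\ell_1$ penalty can yield an oracle procedure. His answer, the adaptive lasso, minimizes

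$$\tfrac12\|y-X\beta\|^2+\sum_{j}w_j|\beta_j| \tag{1}$$

with weights computed from an initial estimate. For fixed $p$ one such fit is enough, and Zou and Li (2008) reached the same conclusion for weights derived from concave penalties. Zou (2006, sec. 4.2) left open the case $p>n$, where the initial estimate is the difficulty.

Later work has dealt with this difficulty in three ways. Huang, Ma, and Zhang (2008) used marginal regression under a partial orthogonality condition. Zhou, van de Geer, and Bühlmann (2009) and Fan, Xue, and Zou (2014) started from the lasso, but required coefficients about $\sqrt k$ times the detectable size. The third way is to reweight repeatedly (Bühlmann and Meier 2008; Candès, Wakin, and Boyd 2008; Huang and Zhang 2012). For coefficients of the detectable order, Zhang (2013) proved that $O(\log k)$ fits recover $\mathcal A$ under sparse eigenvalue conditions. Fan, Liu, Sun, and Zhang (2018) obtained the oracle rate of estimation in $O(\log\log p)$ fits.

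These results leave open whether the repetition is necessary. A better weight function, a smaller penalty in the first fit, or resampling might restore the one-step theory. The lower bounds that we know concern particular estimators. Van de Geer, Bühlmann, and Zhou (2011) showed by example that exact selection by the two-stage adaptive lasso requires strong signals. Zhang, Wainwright, and Jordan (2017) and Bellec (2018) bounded the prediction error of a single penalized fit from below.

We show that the repetition is necessary, and we find how much is needed. In the worst case over designs with restricted isometry constant $\delta$, each fit multiplies the number of missing variables by a factor of order $\delta^2$. No reweighting scheme in a broad class does better. In particular, the orders $\log k$ and $\log\log p$ above cannot be improved. For independent Gaussian predictors we find a sequence of sharp sparsity limits, $(n/\log p)^{1/2}$, $(n/\log p)^{3/4}$, $(n/\log p)^{5/6},\dots$, for one, two, three, or more fits.

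Section 2 defines the class of procedures and gives the lower bound. Section 3 gives the matching upper bound. Section 4 treats independent Gaussian predictors and ridge weights, and Section 5 concludes. The proofs are in the Appendix.

## 2. ANY FIXED NUMBER OF REWEIGHTINGS COULD BE INCONSISTENT

Let $\mathcal B(k,M)$ be the set of vectors with at most $k$ nonzero entries, each at least $M\sigma\sqrt{\log p}$ in absolute value. Throughout, $M\ge40$ is an integer and $N=n/\log p$. The restricted isometry constant is $\delta_s=\max_{|J|\le s}\|X_J^\top X_J-I\|$.

Suppose that the rows of $X$ are independent $N(0,\Sigma/n)$ vectors with $\|\Sigma-I\|\le1$. The standard bounds on Gaussian singular values (Foucart and Rauhut 2013, sec. 9.3) and a union bound give, with probability at least $1-1/p$,

$$\delta_s\le\|\Sigma-I\|+C_0\sqrt{s/N}\qquad\text{for all }s\le4N, \tag{2}$$

where $C_0$ is an absolute constant.

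A lower bound must restrict the weights somehow, because weights equal to 0 and $\infty$ can encode best-subset selection. We use the feature shared by schemes that start from the lasso: variables that have never been selected are treated alike.

**Definition 1.** Let $S$ be the set of variables selected so far, initially empty. A *step* chooses a number $\lambda\ge\sigma/n$ and a convex loss $Q:\mathbb R^n\to[0,\infty)$ that has a 1-Lipschitz gradient and satisfies $Q(0)\le\|y\|^2$. It computes

$$\hat\beta\in\arg\min_\beta\ Q\Big(\sum_{j\notin S}x_j\beta_j\Big)+\lambda\sum_{j\notin S}|\beta_j|. \tag{3}$$

The residual $r=-\nabla Q(\sum_{j\notin S}x_j\hat\beta_j)$ is the same for all minimizers. The step *selects* every $j\notin S$ with $|x_j^\top r|=\lambda$, which includes every $j$ with $\hat\beta_j\ne0$.

A *$T$-step procedure* takes $T$ successive steps. Each pair $(Q,\lambda)$ may be any measurable function of $y$, the sets selected earlier, their columns, and independent random numbers. In a *$T$-round procedure*, each of $T$ rounds consists of up to $n^M$ steps taken in parallel from the same $S$.

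The choice

$$Q(u)=\min_{\beta_S}\big\{\tfrac12\|y-u-X_S\beta_S\|^2+g(\beta_S)\big\}$$

puts an arbitrary convex penalty $g\ge0$, with $g(0)=0$, on the selected variables. Thus the definition covers the multistep adaptive lasso, reweighted $\ell_1$ penalization, and the local linear approximation of concave penalties. It also covers the Huber loss and fits on subsamples, so one round can contain a cross-validation over a fine grid of $\lambda$. Computations that use only the selected columns are free. The floor $\sigma/n$ lies far below the usual penalty level $\sigma\sqrt{\log p}$.

**Theorem 1 (Necessary number of steps).** There is an absolute constant $C$ with the following property. Let $T\ge1$ and $0<\delta\le1/5$, and suppose that $n\ge k\log p$ and $\log p\ge M^C\log n$.

(a) There are a matrix $\Sigma$ with $\|\Sigma-I\|\le\delta$ and a vector $\beta^*\in\mathcal B(k,M)$ such that, if the rows of $X$ are independent $N(0,\Sigma/n)$, then every $T$-step procedure leaves at least

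$$\big\lfloor k(\delta/M^C)^{2T}\big\rfloor \tag{4}$$

relevant variables unselected, with probability at least $1-2n^{-M}$.

(b) The same statement holds for $T$-round procedures, with $4T$ in place of $2T$.

*Remark 1.* The pair $(\Sigma,\beta^*)$ is fixed before the data are drawn and does not depend on the procedure. The predictors can be as close to uncorrelated as we wish. Thresholding or refitting cannot repair the failure, because the missing variables have entered no fit.

*Remark 2.* An estimator supported on the selected variables has squared error at least $M^2\sigma^2\log p$ times (4). The oracle rate is $\sigma^2k$. For fixed $M$ and $\delta$, and $k\ge\log p$, reaching that rate therefore takes of order $\log\log p$ steps or rounds.

*Remark 3.* The proof views the optimality conditions of (3) as a network of clipping operations. We arrange the relevant variables in layers, so that the shrinkage bias of the layer being fitted cancels the signal in the layers below it. The main difficulty is to obtain this cancellation for every $\lambda$ and every treatment of the earlier layers.

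Instances that reveal one layer at a time are classical in optimization (Nemirovski 1994). Imitating a feedforward network by a symmetric one with weak feedback is also a known device (Xie and Seung 2003). We use a leave-one-column-out comparison, as did Javanmard and Montanari (2018), and a form of the quotient property of Gaussian matrices (Wojtaszczyk 2010). Our comparison rests on monotonicity and needs no stability of the fit, which is why it applies to general losses and to very small $\lambda$.

## 3. THE ITERATED ADAPTIVE LASSO

### 3.1 Definition

The lower bound is matched by a simple rule, the capped-$\ell_1$ scheme studied by Zhang (2013). Put $\lambda=5\sigma\sqrt{\log p}$ and $b=M\sigma\sqrt{\log p}$.

**Algorithm 1.**

1. Set $U_0=\emptyset$.
2. For $t=1,\dots,T$, minimize (1) with $w_j=0$ for $j\in U_{t-1}$ and $w_j=\lambda$ otherwise. Set $U_t=\{j:|\hat\beta_j|>b/2\}$.
3. Return the least squares fit on $U_T$.

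### 3.2 Oracle Properties

The next theorem refines Zhang's geometric convergence result by giving the contraction factor needed for comparison with (4). We write $\triangle$ for symmetric difference.

**Theorem 2 (Oracle properties).** Suppose that $X$ is fixed, $\delta_{4k}\le\delta\le1/5$, and $\beta^*\in\mathcal B(k,M)$. With probability at least $1-1/p$,

$$|U_T\triangle\mathcal A|\le k(40\delta/M)^{2T}\qquad\text{for all }T.$$

Once the right side is less than 1, Algorithm 1 returns the oracle estimator.

Let $T^*(k,\delta,M)$ be the least number of steps with which a procedure can select all relevant variables with probability at least $1/2$, for all $n$ and $p$, all $X$ with $\delta_{4k}\le\delta$, and all $\beta^*\in\mathcal B(k,M)$.

**Corollary 1.** For $0<\delta\le1/5$ and an absolute constant $C$,

$$\frac{\log k}{2\log(M^C/\delta)}\le T^*(k,\delta,M)\le1+\frac{\log k}{2\log\{M/(40\delta)\}}.$$

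*Remark 4.* For fixed $M$, it follows that $T$ steps suffice exactly when $\delta$ is at most of order $k^{-1/(2T)}$. The weights $|\hat\beta_j|^{-\gamma}$ built from a lasso fit can never add a variable, so that version of the adaptive lasso needs $\delta=O(k^{-1/2})$. Weights that are finite at zero can reach $k^{-1/4}$ with one reweighting, and no weight function goes further.

## 4. FURTHER EXTENSIONS

### 4.1 Independent Gaussian Predictors

The covariance matrix in Theorem 1 is specially constructed. The same obstruction is present in a typical matrix of independent Gaussian entries.

Call a procedure *standard* if each step has the form (1), with no weight larger than the common weight $\lambda$ of the unselected variables, and if there is a nonrandom $R$ such that

- the first step has $\lambda\le R$, and
- a variable receives weight 0 whenever its coefficient in a minimizer of the preceding step exceeds $R$ in absolute value.

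The number $R$ may depend on $n,p,k$, and $\sigma$. Algorithm 1 is standard. So are the local linear approximations of SCAD and of the minimax concave penalty, started from the lasso.

**Theorem 3 (Sparsity limits).** Fix $T$ and $M$. Let $X$ have independent $N(0,1/n)$ entries, and let $N\to\infty$ and $\log p/\log n\to\infty$. There are an absolute constant $c_1>0$ and a constant $C_1=C_1(T,M)$ such that the following hold.

(a) If $k\le c_1N^{1-1/(2T)}$, then for Algorithm 1,
$$\inf_{\beta^*\in\mathcal B(k,M)}P(\text{the output is the oracle estimator}\mid X)\to_p1.$$

(b) If $k\ge C_1N^{1-1/(2T)}$, then for every sequence of standard $T$-step procedures,
$$\sup_{\beta^*\in\mathcal B(k,M)}P(\text{some relevant variable is never selected}\mid X)\to_p1.$$

Theorem 2 and (2) would give only the exponent $1-1/(T+1)$. Part (a) shows that on Gaussian designs every fit after the first does the work of two worst-case fits.

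As usual in fixed-design theory, the guarantee here is uniform in $\beta^*$. If $\beta^*$ is fixed before an independent Gaussian design is drawn, then one lasso fit suffices for $k$ up to order $N$ (Wainwright 2009). Chen, Li, Tian, and Zhu (2026) studied a related distinction for coordinatewise estimation and found a barrier near $k=\sqrt n$.

### 4.2 Ridge Weights

For $p>n$, Zou (2006) suggested the weights $w_j=\lambda|\tilde\beta_j|^{-\gamma}$, where $\tilde\beta=X^\top(XX^\top+\nu I)^{-1}y$ is the ridge estimate. These weights fall outside Definition 1. Ridge regression estimates only the projection of $\beta^*$ on the row space of $X$ (Shao and Deng 2012), and this rules out any guarantee based on sparsity and signal strength alone.

**Proposition 1.** Let $p>n\ge2$, $\gamma>0$, and $\nu\ge0$. For Lebesgue-almost every $X$ there is a vector $\beta$ with support $\{1,2\}$ such that the following holds. If $\beta^*=t\beta$ and $t\to\infty$, then with probability tending to 1 the ridge-weighted adaptive lasso omits variable 1 for every $\lambda>0$.

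## 5. CONCLUSION

The $\ell_1$ penalty yields an oracle procedure in high dimensions at the smallest possible order of signal strength, but a bounded number of reweightings does not suffice. The number required is logarithmic in the size of the model. Changing the loss, the weight function, or the tuning does not alter this order.

Our lower bounds have three limitations. They require $p$ to be a large power of $n$, with an exponent that depends on $M$. They determine the dependence on $M$ only up to a power. They do not cover methods that assign different weights to variables never selected, such as weights built from a debiased estimate.

## APPENDIX: PROOFS

We take $\sigma=1$. For a step with level $\lambda$ and residual $r$, write

$$\rho=X^\top r,\qquad \alpha=\epsilon^\top r/n,\qquad s=\alpha\sqrt{\log p}/8,\qquad c(x)=\max\{-\lambda,\min(x,\lambda)\}.$$

Put $K=8M$ and $\eta=1/(1200K^3)$.

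### Two Lemmas

**Lemma 1.** Let the rows of $X$ be independent $N(0,\Theta^{-1}/n)$. Suppose that at least $p/2$ columns, called *plain*, are $N(0,I/n)$ and independent of all other columns. Let $\mathcal N$ be a set of at most $n$ other variables, each satisfying $1\le\Theta_{jj}\le2$, $(\Theta^{-1})_{jj}\le2$, and $|\beta_j^*|\le\sqrt n$. Assume that

$$300M\eta^{-2}\log n\le\log p\le n/10.$$

For any procedure with at most $n$ rounds, the following hold at every step, with probability at least $1-n^{-M}$.

(i) $|s|\le\lambda/2$.

(ii) If $j\in\mathcal N$ was not selected in an earlier round and $|\hat\beta_j|\le n^5\lambda$, then

$$|\rho_j-c(\psi_j)|\le\eta\lambda,\qquad\text{where }\psi_j=\alpha\beta_j^*+\{(I-\Theta)\rho\}_j. \tag{A.1}$$

*Proof.* We first bound the residuals. Almost surely no $n+1$ distinct columns, with any choice of signs, lie on an affine hyperplane. Hence a step selects at most $n$ variables, and $|S|\le n^{M+2}<p^{1/3}/4$ throughout.

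For a fixed unit vector $v$, a plain column satisfies $|x_i^\top v|\ge N^{-1/2}$ with probability at least $p^{-2/3}$. By Chernoff's inequality, at least $p^{1/3}/4$ plain columns do so, except with probability $\exp(-p^{1/3}/16)$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Also require that all plain columns have length at most 2 and that $\|\epsilon\|\le2\sqrt n$. Because $P(\chi_n^2>3n)\le e^{-n/3}$, these requirements fail with total probability at most $n^{-M}/4$. When they hold, every vector $v$ and every $S$ of the above size satisfy

$$|x_i^\top v|\le\lambda\text{ for all plain }i\notin S\quad\Longrightarrow\quad\|v\|\le2\lambda\sqrt N. \tag{A.2}$$

Applied to $r$, this gives $|\alpha|\le4\lambda/\sqrt{\log p}$, which is (i).

Fix $j\in\mathcal N$ and define

$$\zeta=X\Theta e_j-\beta_j^*\epsilon/n,\qquad v_j=\Theta_{jj}+\beta_j^{*2}/n\in[1,3],\qquad\mu=x_j-\zeta/v_j.$$

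An entry of $\zeta$ has variance $v_j/n$. Its covariance with the corresponding entry of $x_i$ is $1/n$ for $i=j$ and 0 otherwise. Its covariance with the corresponding entry of $y$ is $\beta_j^*/n-\beta_j^*/n=0$. By joint normality, $\zeta$ is independent of $(X_{-j},y,\mu)$. Moreover,

$$\zeta^\top r=(\Theta\rho)_j-\alpha\beta_j^*=\rho_j-\psi_j. \tag{A.3}$$

Run the procedure a second time with column $j$ deleted, keeping $y$ and the random numbers. For a step of this run, define

$$\Lambda(u)=\min_\beta\Big\{Q\Big(u+\sum_{i\notin S\cup\{j\}}x_i\beta_i\Big)+\lambda\|\beta\|_1\Big\},\qquad\tilde r(u)=-\nabla\Lambda(u).$$

The function $\Lambda$ is an infimal convolution of $Q$ with a convex function. It is therefore convex with a 1-Lipschitz gradient, and $\tilde r(u)$ is the residual of the displayed problem. The optimality conditions and (A.2) give $\|\tilde r(u)\|\le2\lambda\sqrt N$ for all $u$.

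Condition on $(X_{-j},y,\mu)$ and the random numbers. When (A.2) holds, $\zeta^\top\tilde r(t\mu)$ is centered normal with variance at most $12\lambda^2/\log p$ for each $t$. Its absolute value exceeds $\eta\lambda/2$ with probability at most $p^{-\eta^2/96}$.

Apply this bound to all multiples $t$ of $\lambda/n$ in $[-n^5\lambda,n^5\lambda]$, all steps, and all $j\in\mathcal N$. There are at most $3n^{M+8}$ cases. Also require $\|\zeta\|\le3$ and $\|\mu\|\le3$ for every $j$. The total failure probability is at most $n^{-M}/2$. Interpolation between grid points costs at most $9\lambda/n\le\eta\lambda/2$, so

$$|\zeta^\top\tilde r(t\mu)|\le\eta\lambda\qquad\text{whenever }|t|\le n^5\lambda. \tag{A.4}$$

Deleting a column that a step does not select leaves its residual unchanged. Thus, if $j$ was not selected in an earlier round, the two runs use the same $(S,Q,\lambda)$ in the current step, and $r=\tilde r(\hat\beta_jx_j)$.

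If $\hat\beta_j=0$, then (A.3) and (A.4) give $|\rho_j-\psi_j|\le\eta\lambda$. Because $|\rho_j|\le\lambda$, (A.1) follows.

If $\hat\beta_j>0$, then $\rho_j=\lambda$. Monotonicity of $\nabla\Lambda$ gives

$$\{\tilde r(\hat\beta_jx_j)-\tilde r(\hat\beta_j\mu)\}^\top\hat\beta_j\zeta/v_j\le0.$$

Hence $\zeta^\top r\le\eta\lambda$ and $\psi_j\ge(1-\eta)\lambda$, which again gives (A.1). The case $\hat\beta_j<0$ is symmetric. ∎

We next define two networks. A network consists of *units* arranged in layers $0,\dots,D$. Unit $u$ has a real *output* $z_u$ and an *input*

$$I_u=a_us+\sum_vW_{uv}z_v,$$

where the sum runs over units in earlier layers. Call $u$ *accurate* if $|z_u-c(I_u)|\le2\eta\lambda$, and *quiet* if $|I_u|\le3\lambda/4$.

A *node with argument* $\phi$ is a triple of units with inputs $\phi$, $\phi+s$, and $4\phi$. From its outputs $z_1,z_2,z_3$, form

$$\chi=K(s+z_1-z_2),\qquad\xi=4z_1-z_3.$$

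In both networks, layer 0 is a single node with argument $Ks$.

- The *tree* has $D=T$. Each node in a layer $d<T$ has $24K+1$ child nodes in layer $d+1$, with arguments $\chi-i\xi/24$ for the integers $|i|\le12K$.
- The *chain* has $D=2T$ and consists of modules $1,\dots,T+1$. A module $t\le T$ is a node followed by a layer of $2K+1$ relay units, with inputs $\chi-2iz_3$ and outputs $z_i'$ for $|i|\le K$. The node of module $t+1$ has argument $\chi-\sum_iz_i'$. The last module is a node alone.

In both networks $a_u\in\{K,K+1,4K\}$, and layer $d$ has at most $3K(25K)^d$ units. The sum of the absolute weights entering a unit, or leaving it, is at most $\kappa=500K^2$.

**Lemma 2.** Suppose that $|s|\le\lambda/2$.

(a) If all units in the subtree rooted at a nonterminal node are accurate, then that node has a child whose whole subtree is quiet.

(b) If all units in modules $t,\dots,T+1$ of the chain are accurate, then all units in modules $t+1,\dots,T+1$ are quiet.

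*Proof.* Consider an accurate node with an arbitrary argument $\phi$. Let a superscript $\circ$ denote the value obtained when each of its outputs is replaced by the clipped input. Then $|\chi-\chi^\circ|\le4K\eta\lambda$ and $|\xi-\xi^\circ|\le10\eta\lambda$. Because $c(\phi+s)-c(\phi)$ lies between 0 and $s$, we have $|\chi^\circ|\le K\lambda/2$. Furthermore,

- if $|\phi|\le\lambda/4$, then $\xi^\circ=0$;
- if $|\phi|\le\lambda/2$, then $\ch^{\phantom{}}$ is unaffected by clipping, so $\chi^\circ=0$;
- if $|\phi|>\lambda/2$, then $\lambda\le|\xi^\circ|\le3\lambda$ and $|z_3^\circ|=\lambda$.

(a) The argument of child $i$ differs from $\chi^\circ-i\xi^\circ/24$ by at most $9K\eta\lambda\le\lambda/16$. Take $i=0$ if $|\phi|\le\lambda/2$. Otherwise take an integer nearest to $24\chi^\circ/\xi^\circ$, which lies in $[-12K,12K]$. The chosen child has an argument of absolute value at most $\lambda/8$. A node with such an argument is quiet and has $\chi^\circ=\xi^\circ=0$. All of its children therefore have arguments of absolute value at most $\lambda/16$, and (a) follows by induction.

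(b) For every $\phi$,

$$\sum_{i=-K}^Kc(\chi^\circ-2iz_3^\circ)=\chi^\circ. \tag{A.5}$$

If $\chi^\circ=0$, this holds because $c$ is odd. Otherwise $|z_3^\circ|=\lambda$, and the function $x\mapsto\sum_ic(x-2i\lambda)$ vanishes at 0 and has slope 1 on $[-(2K+1)\lambda,(2K+1)\lambda]$.

Each relay input is within $8K\eta\lambda$ of $\chi^\circ-2iz_3^\circ$. Each relay output is thus within $10K\eta\lambda$ of the corresponding term in (A.5). The argument of the next module is therefore at most $34K^2\eta\lambda\le\lambda/(32K)$ in absolute value.

This bound applies to every module after $t$. In such a module the node is quiet, $\chi^\circ=0$, and $|z_3^\circ|\le\lambda/(8K)$. Its relay inputs are at most $\lambda/4+8K\eta\lambda$ in absolute value, so the relays are quiet as well. ∎

### Proof of Theorem 1

Use the tree for (a) and the chain for (b). Let $m=\lfloor k(\delta/M^C)^{2D}\rfloor$. We may assume that $m\ge1$, so $N\ge k\ge M^{2C}$ and $T\le n$. Put

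$$L=\big\lceil\max\{(4\kappa/\delta)^2,\ \kappa/\eta\}\big\rceil.$$

Assign to each unit $u$ in layer $d$ its own group $\mathcal G_u$ of $mL^{D-d}$ variables. Let $\mathcal N$ be the union of the groups. Then $|\mathcal N|\le6KmL^D\le k$ if $C$ is large enough. Set

$$\beta_j^*=a_u\sqrt{\log p}/8\quad(j\in\mathcal G_u),\qquad F_{ji}=W_{uv}/|\mathcal G_v|\quad(j\in\mathcal G_u,\ i\in\mathcal G_v), \tag{A.6}$$

with all other entries of $\beta^*$ and $F$ equal to 0. Then $\beta^*\in\mathcal B(k,M)$.

With respect to the normalized indicators of the groups, $F$ has entries $W_{uv}(|\mathcal G_u|/|\mathcal G_v|)^{1/2}$, and it vanishes on their orthogonal complement. The absolute row and column sums of these entries are at most $\kappa/\sqrt L$. Hence $\|F\|\le\delta/4$. Define $\Theta=I-F-F^\top$ and $\Sigma=\Theta^{-1}$, so that $\|\Sigma-I\|\le\delta$.

The assumptions of Lemma 1 hold for large $C$. Also $\operatorname{var}(y_i)\le1+32M^2\le n$, so $\|y\|^2\le n^3$ with probability at least $1-n^{-M}$. Comparing the objective in (3) with its value at 0 then gives $|\hat\beta_j|\le n^3/\lambda\le n^5\lambda$.

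At a given step, let $z_u$ be the average of $\rho_j$ over $\mathcal G_u$. For $j\in\mathcal G_u$,

$$\psi_j=I_u+(F^\top\rho)_j.$$

Call a unit *untouched* if none of its variables has been selected in an earlier round. Suppose that $u$ and all units receiving its output are untouched. Their variables satisfy $|\rho_i|\le\lambda$, so $|(F^\top\rho)_j|\le\kappa\lambda/L\le\eta\lambda$. By (A.1),

$$|\rho_j-c(I_u)|\le2\eta\lambda\qquad\text{for all }j\in\mathcal G_u. \tag{A.7}$$

Thus $u$ is accurate. If it is also quiet, then $|\rho_j|<\lambda$ and the step selects none of its variables.

For (a), suppose that before step $t$ some subtree rooted in layer $t-1$ is untouched. This is true for $t=1$. By (A.7) and Lemma 2(a), the subtree of one child remains untouched after the step. After $T$ steps a terminal node is untouched.

For (b), Lemma 2(b) applies to all steps of a round at once. By induction, modules $t+1,\dots,T+1$ are untouched after round $t$. In both cases at least $m$ relevant variables are never selected. ∎

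### Proof of Theorem 2

Let $G=X^\top X$. For $e\le k$, define

$$\omega(e)=\max\|G_{JJ}-G_{JB}G_{BB}^{-1}G_{BJ}-I\|,$$

where the maximum is over disjoint sets with $|J|\le3e$ and $|B|\le k$. The inverse of this Schur complement is a principal submatrix of $(G_{J\cup B,J\cup B})^{-1}$. Also $\|G_{JB}\|\le\delta_{4k}$ and $\|G_{BB}^{-1}\|\le5/4$. Therefore

$$\omega(e)\le\min\{\delta_{4k},\ \delta_{3e}+2\delta_{4k}^2\}. \tag{A.8}$$

Let $\beta^o$ be the oracle estimator and let $\rho^o=X^\top(y-X\beta^o)$, which vanishes on $\mathcal A$. The variables $\beta_j^o-\beta_j^*$ for $j\in\mathcal A$, and $\rho_j^o$ for $j\notin\mathcal A$, are centered normal with variance at most $5/4$. With probability at least $1-1/p$, all are at most $\lambda/2$ in absolute value. We work on this event and show that $e_t=|U_t\triangle\mathcal A|$ satisfies

$$e_{t+1}\le\{40\omega(e_t)/M\}^2e_t. \tag{A.9}$$

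Because $e_0\le k$, the theorem then follows by induction.

Write $U=U_t$, $E=U\triangle\mathcal A$, $e=|E|\le k$, and $\omega=\omega(e)$. If $e=0$, the optimality conditions show that $\beta^o$ is the unique minimizer. Assume that $e\ge1$.

For a set $Z\subset(\mathcal A\cup U)^c$ with $|Z|\le e$, minimize (1) over vectors supported on $\mathcal A\cup U\cup Z$. Let $\hat\beta$ be the solution and $\rho$ its vector of residual correlations. Put $\Delta=\hat\beta-\beta^o$ and $h=\rho-\rho^o=-G\Delta$. The optimality conditions give

$$h_j=0\ \text{ on }\mathcal A\cap U,\qquad|h_j|\le3\lambda/2\ \text{ on }E,\qquad h_j\Delta_j\ge0\ \text{ off }\mathcal A\cup U.$$

Take any set $V$ with $|V|\le e$, and let $J=E\cup Z\cup V$ and $B=\mathcal A\setminus J$. Because $h_B=0$, the corresponding Schur complement $\tilde G$ satisfies $\tilde G\Delta_J=-h_J$. Consequently,

$$(1-\omega)\|\Delta_J\|^2\le-h_J^\top\Delta_J\le\tfrac32\lambda\sqrt e\,\|\Delta_J\|.$$

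It follows that $\|\Delta_J\|\le2\lambda\sqrt e$ and $\|(\Delta+h)_V\|\le2\omega\lambda\sqrt e$. As $V$ was arbitrary, every $\tau>2\omega\lambda$ satisfies

$$\#\{j:|\Delta_j+h_j|\ge\tau\}\le(2\omega\lambda/\tau)^2e<e. \tag{A.10}$$

Choose $Z$ to make the restricted minimum as small as possible. The set $Z'=\{j\notin\mathcal A\cup U:|\rho_j|\ge\lambda\}$ contains the support of $\hat\beta$ outside $\mathcal A\cup U$. By (A.10) with $\tau=\lambda/2$, it has fewer than $e$ elements. If some $|\rho_j|$ exceeded $\lambda$, then $Z'$ would give a smaller minimum. Hence $\hat\beta$ is a global minimizer. It is unique because the columns in $\mathcal A\cup U\cup Z'$ are linearly independent.

Now $|h_j|\le3\lambda/2$ for all $j$. Every $j\in U_{t+1}\triangle\mathcal A$ has $|\Delta_j|\ge(b-\lambda)/2$, so $|\Delta_j+h_j|\ge b/2-2\lambda\ge b/4$. Taking $\tau=b/4$ in (A.10) proves (A.9). ∎

### Proof of Corollary 1

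The upper bound is Theorem 2. For the lower bound, apply Theorem 1(a) with $\delta/2$ and $p=\lceil n^{M^C}\rceil$, and let $n\to\infty$. By (2), $\delta_{4k}\le\delta$ with probability tending to 1. Thus, if $k\ge(2M^C/\delta)^{2T}$, every $T$-step procedure fails with probability greater than $1/2$ on some admissible design. Enlarging $C$ gives the result. ∎

### Proof of Theorem 3

For (a), put $x=k/N$ and work on the event (2). For small $c_1$ we have $\delta_{4k}\le2C_0\sqrt x\le1/5$. By (A.8) and (A.9), the sequence $e_t$ is nonincreasing and $e_1\le4C_0^2Nx^2$. The second bound in (A.8) then gives $\omega(e_t)^2\le C_2x^2$ for $t\ge1$, with an absolute constant $C_2\ge4C_0^2$. Hence

$$e_T\le N(C_2x^2)^T\le(C_2c_1^2)^T<1$$

for small $c_1$.

For (b), we plant the tree in a matrix whose distribution is asymptotically that of $X$. Implicit constants may depend on $T$ and $M$.

*The planted design.* Put

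$$L=\lceil N^{1/T}\rceil,\qquad q=\big\lceil\max\{2\kappa\sqrt{NL^{T-1}},\ 4\kappa N/\sqrt L\}\big\rceil\asymp N^{1-1/(2T)}.$$

Give each unit of the root node $q$ variables, and each unit in layer $d\ge1$ exactly $L^{T-d}$ variables. Define $\beta^*$ and $F$ on these variables by (A.6). Let $\mathcal H$ be the set of variables in layers $d\ge1$.

For each nonzero weight $W_{uv}$ with $v$ outside the root, add $2q$ *auxiliary* variables. Each has coefficient $R'$, a large positive number chosen later. The total number $k_0$ of relevant variables is $O(N^{1-1/(2T)})$. This determines $C_1$ and shows that $k_0=o(N)$.

Define a matrix $\Gamma$ whose nonzero columns belong to $\mathcal H$. For a root variable $i$, let $\Gamma_{ij}=-F_{ji}$. For the auxiliary variables of an edge $(u,v)$, put $f=W_{uv}/\sqrt L$ and use the rows

$$\pm\sqrt{|f|/(2q)}\;\{\iota_u-\operatorname{sgn}(f)\iota_v\}^\top,$$

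with $q$ of each sign. Here $\iota_u$ is the normalized indicator of $\mathcal G_u$. All other rows are zero. By the choice of $q$, every row has squared length at most $1/(4N)$. In particular, $\|\Gamma\|^2\le k_0/(4N)\to0$.

Let $g_1,\dots,g_p$ be independent $N(0,I/n)$ vectors and set $x_i=g_i-\sum_{j\in\mathcal H}\Gamma_{ij}g_j$. The rows of this design are $N(0,\Theta^{-1}/n)$ with $\Theta=(I+\Gamma)^\top(I+\Gamma)$.

*Comparison with independent entries.* Give each root or auxiliary variable its own block of $\lfloor p/(2n)\rfloor$ indices outside $\mathcal H$. Place the variable at a uniformly random index in that block, independently across blocks.

Given the columns in $\mathcal H$, such a column is $N(m_i,I/n)$ for some vector $m_i$. With probability tending to 1, all these vectors satisfy $n\|m_i\|^2\le(\log p)/2$. The chi-squared divergence of a block from its independent Gaussian law is then

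$$\frac{e^{n\|m_i\|^2}-1}{\lfloor p/(2n)\rfloor}\le4np^{-1/2}.$$

The total variation distance between the planted design and the independent design is therefore at most $2n^{3/2}p^{-1/4}+o(1)=o(1)$. It suffices to show that, for each placement, the procedure fails in the planted model with probability $1-o(1)$, uniformly over placements.

*The auxiliary variables.* By the preceding comparison and (2), $\delta_{2k_0}\le1/5$ with probability tending to 1. This implies the robust null space property (Foucart and Rauhut 2013, thm. 6.13): there are absolute constants $\varrho<1$ and $C_3$ such that

$$\|v_{\mathcal A}\|_1\le\varrho\|v_{\mathcal A^c}\|_1+C_3\sqrt{k_0}\,\|Xv\|\qquad\text{for all }v.$$

The first step is an ordinary lasso. Its error $v=\hat\beta-\beta^*$ satisfies

$$\tfrac12\|Xv\|^2\le\|\epsilon\|\,\|Xv\|+\lambda(\|v_{\mathcal A}\|_1-\|v_{\mathcal A^c}\|_1).$$

When $\|\epsilon\|\le2\sqrt n$, the last two displays give $\|v\|_1=O(n/\lambda+\lambda k_0)$. Because $1/n\le\lambda\le R$, a sufficiently large $R'$ makes every auxiliary estimate exceed $R$. Hence $\rho_i=\lambda$ for all auxiliary variables at the first step. Also $|\hat\beta_j|\le n^5\lambda$ for the variables of the tree.

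Let $y'$ be $y$ with the contribution of the auxiliary variables removed. It does not depend on $R'$, and $\|y'\|^2=O(n)$ with probability tending to 1. At a step in which the auxiliary variables have weight 0, the minimizers are those for the response $y'$, shifted by $R'$ in the auxiliary coordinates.

Some minimizer for $y'$ is supported on linearly independent columns. Its norm is at most $2\|y'\|\max_J\|X_J^+\|$, where $X_J^+$ is the pseudoinverse. This finite random bound depends neither on the weights nor on $R'$. Choose a nonrandom $R'$ that exceeds it by more than $R$ with probability $1-o(1)$.

By induction, the auxiliary variables then have weight 0, and hence $\rho_i=0$, at every step after the first. At those steps a previously unselected variable satisfies $|\hat\beta_j|\le\|y'\|^2/(2\lambda)\le n^5\lambda$.

*The tree.* At every step $\rho$ is constant on the auxiliary variables. Their rows of $\Gamma$ have opposite signs in pairs, so they contribute nothing to $\Gamma^\top\rho$. Their contribution to $\Gamma^\top\Gamma$ is the sum over edges of

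$$|f|(\iota_u\iota_u^\top+\iota_v\iota_v^\top)-f(\iota_u\iota_v^\top+\iota_v\iota_u^\top).$$

The terms $f\iota_u\iota_v^\top$ add up to the restriction of $F$ to $\mathcal H\times\mathcal H$. The root rows of $\Gamma$ supply the rest of $F$ through $-\Gamma^\top$.

For a tree variable $j$, the quantity $\{(I-\Theta)\rho\}_j$ therefore equals $(F\rho)_j$ plus three terms. Because a standard procedure has $\|\rho\|_\infty\le\lambda$, these terms are bounded as follows:

- the term $(F^\top\rho)_j$ is at most $\kappa\lambda\max\{1/L,L^{T-1}/q\}$;
- the diagonal blocks in the last display contribute at most $2\kappa\lambda/\sqrt L$;
- the root rows contribute at most $\kappa^2\lambda L^{T-1}/q$ through $\Gamma^\top\Gamma$.

Each bound is $O(\lambda N^{-1/(2T)})$. For large $N$ we thus have $|\psi_j-I_u|\le\eta\lambda$ for $j\in\mathcal G_u$. Lemma 1 applies with $\mathcal N$ equal to the set of tree variables, and it gives (A.7) for every untouched unit. The induction in the proof of Theorem 1(a) now leaves a terminal node unselected after $T$ steps. ∎

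### Proof of Proposition 1

Let $\Pi=X^\top(XX^\top+\nu I)^{-1}X$ and $\beta=\Pi_{12}e_1-\Pi_{11}e_2$. For almost every $X$ both entries are nonzero, and $(\Pi\beta)_1=0$.

For $j\ge2$, the quantity $(\Pi\beta)_j$ is a rational function of $X$. When $x_j=x_2$ it equals $\Pi_{12}^2-\Pi_{11}\Pi_{22}$, which is negative if $x_1$ and $x_2$ are linearly independent. Hence it is nonzero almost everywhere.

The ridge estimate is $t\Pi\beta$ plus a noise term that does not depend on $t$. It follows that $w_j/w_1\to_p0$ for all $j\ge2$, and these ratios do not depend on $\lambda$.

Because $p>n$, almost every $X$ has a representation $x_1=\sum_{j\ge2}d_jx_j$. With probability tending to 1, $\sum_{j\ge2}|d_j|w_j<w_1$. On that event, substituting this representation into any vector with a nonzero first coordinate preserves the fit and strictly lowers the penalty. ∎
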